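# Structural nested mean models without positivity: what irregularly spaced visits identify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment guidelines are often deterministic: at a clinic visit, treatment starts if and only if a marker lies in a given region. Under a fixed visit schedule, a structural nested mean model (SNMM) is then not identified. We show that irregular spacing of the visits restores identification. Suppose that visit times are ignorable, the untreated marker is a diffusion, and the effect depends only on the starting time and the current marker value. Then the effect is nonparametrically identified throughout the treatment region, although no patient is ever seen to defer treatment there. Every parametric SNMM is estimable at the root-$n$ rate. For a $\beta$-Hölder effect, the minimax rate is $(\log n)^{-\beta}$ in any dimension. For a Brownian marker, we characterize the root-$n$ estimable averages of the effect, up to a boundary case: their weights must extend holomorphically to a square in the complex plane. If the untreated outcome is also Markov, the effect is estimable at the ordinary regression rate, so the failure of positivity costs nothing in rate. None of the estimators requires knowledge of the marker dynamics.

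*Keywords:* Causality; Instrumental variable; Minimax rate; Null controllability; Unique continuation.

## 1 Introduction

### 1.1 Causal inference under deterministic treatment rules

Methods for time-varying confounding compare patients who have the same history but receive different treatments. Such patients do not exist when physicians follow a rule. If everyone whose marker is below a threshold starts treatment, the data contain no decision to defer below that threshold. Regression discontinuity methods recover an effect at the threshold, but clinical interest often lies well beyond it.

### 1.2 A motivating application

Yang (2018) developed continuous-time SNMMs for the effect of the time to antiretroviral therapy on a later CD4 count. In that application, therapy can begin only at a visit, and the visits are irregularly spaced. Yang modeled the hazard of initiation directly, noting that one could instead model the visits and the decisions separately.

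The separation matters when therapy is assigned by a CD4 threshold, as it has been in national programs (Bor et al., 2017). In discrete time, the treatment residual is then zero, and so is every estimating function in Yang's Proposition 2. In continuous time, initiation is still random, because visits are random. However, its hazard depends on the current CD4 count, which is unobserved between visits, so Yang's estimating functions cannot be computed. Substituting the last recorded count leaves the current count as an unmeasured confounder.

We therefore ask: *when the decision at each visit is deterministic, what can be learned about the treatment effect from the irregular spacing of the visits alone?*

### 1.3 Structural nested mean models and threshold designs

Robins (1994) showed how to fit SNMMs with an instrument, and Lok (2008) formulated continuous-time ignorability through martingales. We use the visit time as the instrument. That monitoring without a direct effect carries causal information goes back to Robins, Orellana and Rotnitzky (2008). Weighting by the inverse visit intensity is due to Lin, Scharfstein and Rosenheck (2004).

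For repeated threshold rules, Hsu and Shen (2024) and Ghosh and Wager (2025) identify effects local to the cutoff. Existing ways to move away from a cutoff use conditional independence of the running variable (Angrist and Rokkanen, 2015), several cutoffs (Cattaneo et al., 2021), or a known measurement error distribution (Eckles et al., 2025). We use none of these.

Our model leads to a nonparametric instrumental variable problem. In that literature, identification rests on completeness (Newey and Powell, 2003), rates on a degree of ill-posedness (Chen and Reiss, 2011), and root-$n$ estimation of functionals on a range condition (Severini and Tripathi, 2012). These properties are usually assumed. Here we derive all three from the visit design.

### 1.4 Identification and minimax theory without positivity

The argument is as follows. A patient who has just deferred therapy may or may not return, and may return at any time. Comparing these possibilities reveals the effect averaged over the marker value at the next visit. As a function of the previous marker value and the gap between visits, this average solves a heat equation. We observe the solution only where treatment is deferred, and we need its initial value where treatment is given. This is the observation problem of parabolic control theory, whose results we use without claiming them. To our knowledge, the connection and its statistical consequences in Table 1 are new.

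**Table 1.** Summary of the results for a marker of dimension $d$.

| Setting | Target | Result |
|---|---|---|
| Fixed schedule | effect | not identified |
| Irregular visits, parametric effect | parameter | $n^{-1/2}$ |
| Irregular visits, $\beta$-Hölder effect | effect curve | minimax rate $(\log n)^{-\beta}$ |
| Same, Brownian marker, $\beta>1$ | weighted average | $n^{-1/2}$ according to holomorphy of the weight |
| Irregular visits, Markov outcome | untreated mean | $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$ |
| Same, $\beta$-Hölder effect | effect at a point | optimal rate $n^{-\beta/(2\beta+d+1)}$ |

Section 2 gives the model and identification. Section 3 treats nonparametric effects, Section 4 treats Markov outcomes, and Section 5 discusses limitations. All proofs are in the supplementary material that follows the references.

## 2 SNMMs under a deterministic initiation rule

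### 2.1 Setup, models, and assumptions

We observe $n$ independent and identically distributed subjects over $[0,\tau]$. A subject has visits at times $0=S_0<S_1<\cdots$, and a marker $X_j$ is measured at visit $j$. To avoid boundary conditions, the marker takes values in the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$; see Remark 1 for $\mathbb R^d$.

The treatment region is a known nonempty open set $B$. The interior $\omega$ of its complement is also nonempty. Everyone defers at baseline, so the law $\nu$ of $X_0$ is carried by $B^c$. Treatment starts at the first visit with $X_j\in B$, and the visit record ends there. We set $S_{j+1}=\infty$ if there is no further visit before $\tau$. The indicators of deferring and of starting at visit $j$ are
$$D_j=1\{S_j<\tau,\ X_0,\ldots,X_j\notin B\},\qquad A_j=D_{j-1}1\{S_j<\tau,\ X_j\in B\}.$$

Let $\mathcal F_j$ be generated by the record through visit $j$. Let $T$ be the initiation time, with $T=\infty$ for the never treated, and let $X_T$ be the marker at initiation. The outcome $Y$ is measured at $\tau$ on every subject, and $Y^{(\infty)}$ is the outcome without treatment. We assume $\mathbb EY^2<\infty$ and $\mathbb E|Y^{(\infty)}|<\infty$.

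**Assumption 1 (SNMM).** If $T=\infty$, then $Y=Y^{(\infty)}$. There is a bounded function $\gamma$ such that, on $\{A_j=1\}$,
$$\mathbb E\{Y-Y^{(\infty)}\mid\mathcal F_j\}=\gamma(S_j,X_j).$$

Thus earlier measurements do not modify the effect once the current one is given. They may still predict $Y^{(\infty)}$ in any way. For a candidate $\gamma'$, define the mimicking outcome $H(\gamma')=Y-\gamma'(T,X_T)1\{T<\infty\}$.

**Assumption 2 (Ignorable irregular visits).** On $\{D_j=1\}$, given $\mathcal F_j$, the time $S_{j+1}$ has a hazard on $(S_j,\tau)$ between constants $0<\rho_-\le\rho_+<\infty$, and
$$\mathbb E\{Y^{(\infty)}\mid\mathcal F_j,S_{j+1}\}=\mathbb E\{Y^{(\infty)}\mid\mathcal F_j\}.$$

This is a no unmeasured confounding condition for the visits. Patients with worse recorded values may return sooner. Write $g_j(t)$ for the conditional density of $S_{j+1}$ and $g_j(\infty)$ for the conditional probability of no further visit. Both are bounded and bounded away from zero.

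**Assumption 3 (Diffusion marker).** On $\{D_j=1\}$, given $\mathcal F_j$ and $S_{j+1}=t<\tau$, the marker $X_{j+1}$ has density $p(t-S_j,X_j,\cdot)$. Here $p$ is the transition density of the diffusion with generator
$$\mathcal L=\kappa^{-1}\operatorname{div}(\kappa\Sigma\nabla),$$
for a smooth positive function $\kappa$ and a smooth positive definite matrix function $\Sigma$.

Both $\kappa$ and $\Sigma$ are unknown. Only the pretreatment marker is modeled. Stochastic process models for CD4 counts go back to Taylor, Cumberland and Sy (1994). We write $P_r=e^{r\mathcal L}$ and $f(s,x)=\int p(s,x_0,x)\,\nu(dx_0)$.

### 2.2 Estimating functions

Let $R_j=1\{S_{j+1}=\infty\}/g_j(\infty)$. For a bounded function $q(r,x,t)$ of a gap, a marker value and a visit time, define
$$W_q=\frac{D_1}{g_0(S_1)}\left\{\frac{q(S_2-S_1,X_1,S_2)}{g_1(S_2)}(A_2+D_2R_2)-R_1\int_{S_1}^{\tau}q(t-S_1,X_1,t)\,dt\right\}.\tag{1}$$
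The first term in braces is zero if $S_2=\infty$. The weight contrasts subjects who return after the first follow-up visit with those who do not. The factor $R_2$ removes the contribution of later initiations. Note that $|W_q|\le C\|q\|_\infty$.

**Proposition 1.** Under Assumptions 1–3, $\mathbb E\{W_qH(\gamma')\}=\Phi(q,\gamma-\gamma')$ for every bounded $\gamma'$, where
$$\Phi(q,\delta)=\int_0^\tau\!\int_0^t\!\int_{B^c}q(r,x,t)\,f(t-r,x)\,P_r\{\delta(t,\cdot)1_B\}(x)\,dx\,dr\,dt.\tag{2}$$

### 2.3 Identification

**Theorem 1 (Identification).**

(a) Under Assumptions 1–3, the observed-data law determines $\gamma$ almost everywhere on $(0,\tau)\times B$.

(b) Suppose instead that the visit times are fixed, and keep the remaining assumptions. Then, for every bounded $\delta$, the same observed-data law is compatible with the effect $\gamma+\delta$.

Part (a) requires no smoothness of $\gamma$. It holds however small $\omega$ is.

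**Remark 1.** Part (a) also holds for a time-inhomogeneous diffusion $L$ on $\mathbb R^d$ whose coefficients are uniformly elliptic, bounded, and smooth with bounded derivatives. Let $v$ be $1_B$ times the difference of two compatible effects at time $t$. The proof of Proposition 1 is unchanged. It shows, for almost every $t$, that $u(s,x)=\mathbb E\{v(L_t)\mid L_s=x\}$ vanishes on $(0,t)\times\omega$. A solution of such a parabolic equation that vanishes there vanishes on $(0,t)\times\mathbb R^d$ (Saut and Scheurer, 1987). Since $u(s,\cdot)\to v$ locally in $L^1$ as $s\uparrow t$, we get $v=0$.

For estimation we treat the $g_j$ as known. Estimating them with uniform error $O_p(n^{-1/2})$ changes each empirical criterion below by $O_p(n^{-1/2})$, so the stated convergence rates continue to hold in probability. Let $\mathbb P_n$ denote the sample mean.

**Corollary 1 (Parametric SNMMs).** Suppose Assumptions 1–3 hold with $\gamma=\psi^{\mathrm T}b$, where the components of $b$ are bounded and linearly independent in $L^2\{(0,\tau)\times B\}$. Let $q_1,q_2,\ldots$ be continuous functions with uniformly dense span. For every sufficiently large fixed $J$, the least squares solution $\hat\psi$ of
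$$\mathbb P_n\{W_{q_l}H(\psi^{\mathrm T}b)\}=0,\qquad l=1,\ldots,J,$$
is root-$n$ consistent and asymptotically normal.

**Example 1.** Yang's effect modification model corresponds to $b(t,y)=(\tau-t)(1,t,y)^{\mathrm T}$, with $y$ a coordinate of the marker. All three parameters are root-$n$ estimable under a deterministic rule.

## 3 Minimax rates for nonparametric SNMMs

### 3.1 The effect curve

Fix $\beta>0$, and let $\Gamma$ be the unit ball of the Hölder space $C^\beta([0,\tau]\times\mathbb T)$. Fix also the design, meaning $\mathcal L$, $\nu$, $B$ and the visit hazards. Let $\mathcal P$ contain all laws with this design that satisfy Assumptions 1–3, $\gamma\in\Gamma$ and $\mathbb EY^2\le2$. Constants may depend on the design.

Let $\mathcal Q$ be the unit ball of $C^{d+2}([0,\tau]\times\mathbb T\times[0,\tau])$. Define $\hat\gamma$ as a minimizer, to within $1/n$, of
$$\sup_{q\in\mathcal Q}\big|\mathbb P_n\{W_qH(\gamma')\}\big|\quad\text{over }\gamma'\in\Gamma.\tag{3}$$
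Selecting from a fixed countable dense subset makes $\hat\gamma$ measurable. The estimator uses neither $\mathcal L$ nor $\nu$.

**Theorem 2 (Minimax rate).** Let $t_0\in(0,\tau)$, and let $K\subset B$ be a closed ball of positive radius. There are $c,C>0$ such that, for all large $n$,
$$\frac{c}{(\log n)^\beta}\le\inf_{\tilde\gamma}\sup_{\mathcal P}\mathbb E\|(\tilde\gamma-\gamma)(t_0,\cdot)\|_{L^2(K)}\le\sup_{\mathcal P}\mathbb E\|(\hat\gamma-\gamma)(t_0,\cdot)\|_{L^2(K)}\le\frac{C}{(\log n)^\beta}.$$
The infimum includes estimators that know the design.

The rate does not depend on $d$. It arises because resolving the effect at spatial scale $1/k$ amplifies noise exponentially in $k$. The corresponding exponential cost of approximate control is due to Fernández-Cara and Zuazua (2000).

### 3.2 Root-n estimable averages

Some summaries of the effect can be learned much faster than the curve. Let $d=1$, $\mathcal L=(\sigma^2/2)\partial_y^2$ and $B=(-\ell,\ell)$ with $0<\ell<1$. This is a threshold rule for $|X_j|$. Suppose that $\nu$ has a bounded density. For a nonzero $a\in C_c^\infty(0,\tau)$ and a real weight $w\in L^1(B)$, consider
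$$\theta(\gamma)=\int_0^\tau\!\int_Ba(t)\,w(y)\,\gamma(t,y)\,dy\,dt.$$
Let $\Diamond(\ell)=\{z\in\mathbb C:|\mathrm{Re}\,z|+|\mathrm{Im}\,z|<\ell\}$ be the open square that has $B$ as a diagonal.

**Theorem 3 (Root-n estimable averages).** Let $\beta>1$.

(a) If $w$ extends holomorphically to $\Diamond(\ell')$ for some $\ell'>\ell$, then $\sup_{\mathcal P}\mathbb E|\theta(\hat\gamma)-\theta(\gamma)|=O(n^{-1/2})$.

(b) If $\liminf_n n^{1/2}\inf_{\tilde\theta}\sup_{\mathcal P}\mathbb E|\tilde\theta-\theta(\gamma)|<\infty$, then $w$ agrees almost everywhere with a function holomorphic on $\Diamond(\ell)$.

The single estimator (3) therefore attains both the minimax rate for the curve and the root-$n$ rate for every weight in (a). The square is the one that describes the reachable states of the heat equation (Martin, Rosier and Rouchon, 2016; Dardé and Ervedoza, 2018).

**Example 2.** Polynomial weights satisfy (a). Hence the coefficients of the best polynomial approximation in $L^2(B)$ to the time-averaged effect are root-$n$ estimable, without a correct parametric model. The average effect over a proper subinterval of $B$ is not.

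**Example 3.** To localize at $y_0\in B$ with bandwidth $h$, take $w(y)=\{(y-y_0)^2+h^2\}^{-1}$. Its poles are $y_0\pm ih$. The average is root-$n$ estimable if $h>\ell-|y_0|$, and is not if $h<\ell-|y_0|$. The critical bandwidth is exactly the distance to the threshold. It depends on neither the visit rate nor the volatility.

## 4 Markov outcomes and the oracle rate

So far, $Y^{(\infty)}$ could depend on the history in any way. In Yang's application the outcome is the final value of a monitored marker, which suggests the following restriction.

**Assumption 4 (Markov outcome).** For some measurable $\mu$ with $|\mu|\le1$, at every recorded visit,
$$\mathbb E\{Y^{(\infty)}\mid\mathcal F_j\}=m(S_j,X_j),\qquad m(t,\cdot)=P_{\tau-t}\mu.$$

This holds if the mean outcome, given the untreated marker path, is a function $\mu$ of its endpoint, and the visits depend only on the record. The function $\mu$ is unknown and may be rough, and the endpoint need not be observed.

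Let $\mathcal A$ be a class of generators defined by bounds on the derivatives of $\kappa$ and $\Sigma$ of each order, and by positive lower bounds on $\kappa$ and on the eigenvalues of $\Sigma$.

**Theorem 4 (Untreated mean).** Suppose Assumptions 1–4 hold with $\mathcal L\in\mathcal A$, and let $0<t_1<\tau$. There is an estimator $\hat m$, constructed without knowledge of $\mathcal L$, $\nu$ or $\mu$, such that for every $\varepsilon>0$,
$$\sup_{t\le t_1}\ \sup_{y\in\mathbb T}|\hat m(t,y)-m(t,y)|=O_p(n^{-1/2+\varepsilon}).$$
For a given design, this holds uniformly over $\mu$ and over outcome laws with $\mathbb EY^2$ bounded by a constant.

The supremum includes all of $B$. Thus the untreated mean is estimable at nearly the parametric rate at marker values where every patient seen is treated.

The estimator, given in Section S1.6, fits $(\mathcal L,\nu,\mu)$ by minimum distance. The proof has two steps. Transitions out of $\omega$, observed over a continuum of gaps, determine the generator everywhere. Subjects who do not return reveal $m$ on $\omega$, and observability carries it into $B$. The first step resembles the use of the forward equation by Dupire (1994); see Duffie and Glynn (2004) for Markov processes sampled at random times.

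**Corollary 2 (Oracle rate).** Suppose also that $\gamma\in\Gamma$ and that $\mathrm{var}(Y\mid T,X_T)$ is bounded among the treated. Fix $(t_0,y_0)\in(0,t_1)\times B$. Local polynomial regression of $Y-\hat m(T,X_T)$ on $(T,X_T)$ among the treated estimates $\gamma(t_0,y_0)$ with error
$$O_p\big(n^{-\beta/(2\beta+d+1)}\big).$$
This rate is optimal even if $m$ is known.

## 5 Discussion

Under a deterministic rule, the irregular spacing of visits supplies the variation that the treatment decision lacks. The resulting precision ranges from logarithmic to parametric, depending on the target and on the outcome model.

### 5.1 The visit process

Assumptions 2 and 3 exclude visits prompted by unrecorded symptoms, and Assumption 2 excludes a direct effect of visit timing on the mean untreated outcome. They are most plausible when timing is administrative. Our results suggest randomizing appointment times when the treatment rule itself cannot be randomized. We have not considered dropout.

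### 5.2 Efficiency

The results concern rates, and we report no numerical study. The weight (1) uses only three follow-up visits and is not designed to be efficient. It also relies on subjects who do not return, who are rare under frequent monitoring, so the constants can be large.

### 5.3 Scope of the negative results

Theorem 1(b) and the lower bounds in Section 3 concern the stated model, which restricts $Y^{(\infty)}$ only through conditional means. We do not claim them for smaller models. In particular, a fixed schedule may carry information under Assumption 4. Theorem 3 leaves open the weights that are holomorphic on $\Diamond(\ell)$ but on no larger square.

# Supplementary material

## S1 Proofs

### S1.1 Results on the heat equation

Write $\|\cdot\|$ for the norm of $L^2(\kappa\,dx)$, in which $\mathcal L$ is self-adjoint. Let $-\mathcal L\phi_l=\lambda_l^2\phi_l$ be an orthonormal eigenbasis, and let $\Pi_k$ project onto the eigenfunctions with $\lambda_l\le k$. We use the following classical facts.

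- The kernel $p$ is smooth and positive for $r>0$, and solutions of $\partial_ru=\mathcal Lu$ satisfy interior derivative estimates. The derivative bounds are uniform over $\mathcal A$ (Friedman, 1964).
- For $r\le\tau$, $p(r,x,y)\le Cr^{-d/2}\exp\{-c\,\mathrm{dist}(x,y)^2/r\}$ (Aronson, 1967). In particular, $\|P_rv\|_\infty\le Cr^{-d/4}\|v\|$.
- For $k\ge1$, the rank of $\Pi_k$ is at most $Ck^d$.
- The wave propagator $\cos(s\sqrt{-\mathcal L})$ has finite propagation speed.

We also use three results from control theory. Let $\omega_0\subset\mathbb T$ be a nonempty open set.

**(C1)** There are $C,D>0$ such that $\|\Pi_\Lambda v\|\le Ce^{D\Lambda}\|\Pi_\Lambda v\|_{L^2(\omega_0)}$ for all $\Lambda>0$ and all $v$.

**(C2)** For each $r_0>0$ there is $C$ such that $\|P_{r_0}v\|\le C\|P_\cdot v\|_{L^2((0,r_0)\times\omega_0)}$ for all $v$.

These follow from Theorems 1 and 2 of Burq and Moyano (2023). They go back to Lebeau and Robbiano (1995) and Fursikov and Imanuvilov (1996).

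**(C3)** (Dardé and Ervedoza, 2018, Theorem 1.1.) Let $0<\ell''<\ell'$ and $r_0>0$, and let $w$ be holomorphic on $\Diamond(\ell')$. Then the heat equation on $(0,r_0)\times(-\ell'',\ell'')$ has a solution $z$ with square integrable Dirichlet data, $z(0,\cdot)=0$ and $z(r_0,\cdot)=w$.

**Lemma S1.** For all $k\ge1$ and $v\in L^2$,
$$\|\Pi_kv\|\le Ce^{Ck}\|P_\cdot v\|_{L^2((0,2/k)\times\omega_0)}+Ce^{-k}\|v\|.$$
In particular, if $P_rv$ vanishes on $\omega_0$ for all small $r>0$, then $v=0$.

*Proof.* Take $\Lambda=(D+3)k$ and $r\in[1/k,2/k]$. By (C1),
$$\|\Pi_kv\|\le e^{rk^2}\|\Pi_\Lambda P_rv\|\le Ce^{2k+D\Lambda}\big\{\|P_rv\|_{L^2(\omega_0)}+e^{-\Lambda^2/k}\|v\|\big\}.$$
We have $2k+D\Lambda-\Lambda^2/k=\{2-3(D+3)\}k\le-k$. Averaging over $r$ proves the inequality. Letting $k\to\infty$ proves the last claim. ∎

### S1.2 Proofs of Proposition 1, Theorem 1 and Corollary 1

**Proposition 1.** On $\{D_j=1\}$, Assumption 2 gives $\mathbb E\{R_jY^{(\infty)}\mid\mathcal F_j\}=\mathbb E\{Y^{(\infty)}\mid\mathcal F_j\}$. Also $A_2+D_2=D_11\{S_2<\tau\}$.

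Multiply the first term in braces in (1) by $Y^{(\infty)}$. Condition successively on $\mathcal F_2$, on $(\mathcal F_1,S_2)$ and on $\mathcal F_1$. On $\{D_1=1\}$ the result is
$$\mathbb E\{Y^{(\infty)}\mid\mathcal F_1\}\int_{S_1}^\tau q(t-S_1,X_1,t)\,dt.$$
The second term gives the same quantity. Hence $\mathbb E\{W_qY^{(\infty)}\}=0$.

The terms of (1) that contain $R_1$ or $R_2$ are nonzero only if $T=\infty$, and then $H(\gamma')=Y^{(\infty)}$. With $\delta=\gamma-\gamma'$, Assumption 1 therefore gives
$$\mathbb E\{W_qH(\gamma')\}=\mathbb E\left\{\frac{A_2\,q(S_2-S_1,X_1,S_2)\,\delta(S_2,X_2)}{g_0(S_1)g_1(S_2)}\right\}.$$
The denominator cancels the two visit densities. Integrating over the markers by Assumption 3 yields (2). ∎

**Theorem 1.** For (a), note that the $g_j$ are determined by the observed-data law. If $\gamma$ and $\gamma'$ are both compatible with that law, then $\Phi(q,\gamma-\gamma')=0$ for all bounded $q$. Since $f>0$, for almost every $t$ the function $P_r\{(\gamma-\gamma')(t,\cdot)1_B\}$ vanishes on $(0,t)\times\omega$. Lemma S1 gives $(\gamma-\gamma')(t,\cdot)1_B=0$.

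For (b), replace $Y^{(\infty)}$ by $Y^{(\infty)}-\delta(T,X_T)1\{T<\infty\}$ and leave the observed variables unchanged. Assumption 1 holds with $\gamma+\delta$, and Assumption 3 is unaffected. The mean restriction in Assumption 2 is automatic when $S_{j+1}$ is fixed. ∎

**Corollary 1.** Let $M_J$ be the matrix with entries $\Phi(q_l,b_i)$, $l\le J$. Its null space decreases in $J$. A vector $e$ in every null space satisfies $\Phi(q,e^{\mathrm T}b)=0$ for all continuous $q$. The preceding proof then gives $e^{\mathrm T}b=0$ on $(0,\tau)\times B$, so $e=0$. Thus $M_J$ has full column rank for large $J$.

The equations are linear in $\psi$, and their coefficient matrix converges to $M_J$. Hence
$$n^{1/2}(\hat\psi-\psi)=(M_J^{\mathrm T}M_J)^{-1}M_J^{\mathrm T}\,n^{1/2}\,\mathbb P_n\{W_{q_l}H(\gamma)\}_{l\le J}+o_p(1),$$
and the central limit theorem applies. ∎

### S1.3 Two statistical lemmas

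**Lemma S2.** Let $\Delta_n=\sup_{q\in\mathcal Q}|\Phi(q,\hat\gamma-\gamma)|$. Then $\sup_{\mathcal P}\mathbb E\Delta_n\le Cn^{-\alpha}$ for some $\alpha>0$. If $\beta>(d+1)/2$, we may take $\alpha=1/2$.

*Proof.* Let $E_n=\sup_{q\in\mathcal Q,\gamma'\in\Gamma}|(\mathbb P_n-\mathbb E)\{W_qH(\gamma')\}|$. Proposition 1 and the definition of $\hat\gamma$ give $\Delta_n\le2E_n+1/n$.

The map $(q,\gamma')\mapsto W_qH(\gamma')$ is bounded by $C(1+|Y|)$ and is Lipschitz in the uniform norm with the same constant. The uniform-norm entropy of $\mathcal Q\times\Gamma$ at radius $\varepsilon$ is at most $C\varepsilon^{-\varsigma}$, where $\varsigma=\max\{1,(d+1)/\beta\}$. If $\varsigma<2$, the bracketing maximal inequality gives $\mathbb EE_n\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.7.1, 2.7.11 and 2.14.2).

In general, pass to an $\varepsilon$-net and use symmetrization and the maximal inequality for a finite class. This gives $\mathbb EE_n\le C(\varepsilon+n^{-1/2}\varepsilon^{-\varsigma/2})$. Take $\varepsilon=n^{-1/(2+\varsigma)}$. ∎

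For $\delta\in\Gamma$, define the following function of the visit record:
$$Z_\delta=\sum_{j\ge0}D_j1\{S_{j+1}<\tau\}\,P_{S_{j+1}-S_j}\{\delta(S_{j+1},\cdot)1_B\}(X_j).\tag{S1}$$
The number $N$ of follow-up visits is stochastically dominated by a Poisson variable with mean $\rho_+\tau$.

**Lemma S3.** If $\delta\in\Gamma$ and $\mathbb EZ_\delta^2\le1/n$, then the minimax risk over $\mathcal P$ is at least $\|(\delta(t_0,\cdot))\|_{L^2(K)}/4$ in Theorem 2, and at least $|\theta(\delta)|/4$ in Theorem 3.

*Proof.* Generate the record from the design. Let $V$ be an independent standard normal variable, and set
$$Y=V+Z_\delta,\qquad Y^{(\infty)}=Y-\delta(T,X_T)1\{T<\infty\}.$$
Assumption 1 holds with effect $\delta$, and $\mathbb EY^2\le2$.

We can write $Y^{(\infty)}=V+\sum_{j\ge0}\zeta_{j+1}$, where $\zeta_{j+1}$ is the $j$th term of (S1) minus $A_{j+1}\delta(S_{j+1},X_{j+1})$. The variable $\zeta_{j+1}$ is $\mathcal F_{j+1}$-measurable. By Assumption 3, it has mean zero given $(\mathcal F_j,S_{j+1})$. Since $\sum_j|\zeta_j|\le2N$ is integrable,
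$$\mathbb E\{Y^{(\infty)}\mid\mathcal F_j,S_{j+1}\}=\sum_{i\le j}\zeta_i.$$
This is $\mathcal F_j$-measurable, so Assumption 2 holds and the law belongs to $\mathcal P$.

Compare it with the law constructed from $\delta=0$. The Kullback–Leibler divergence between the observed samples is $n\mathbb EZ_\delta^2/2\le1/2$. Their total variation distance is therefore at most $1/2$. By the triangle inequality, the two risks of any estimator sum to at least half the distance between the targets. ∎

### S1.4 Proof of Theorem 2

**Upper bound.** Put $\delta=\hat\gamma-\gamma$. For small $h$, let $a_h$ be a fixed smooth probability density rescaled to $[t_0-h,t_0+h]$. Define
$$\bar\delta=\int a_h(t)\delta(t,\cdot)\,dt,\qquad v=\bar\delta1_B,\qquad u(r,x)=P_rv(x).$$
Then $\|\bar\delta\|_{C^\beta}\le C$ and $\|\bar\delta-\delta(t_0,\cdot)\|_\infty\le Ch^{\min(\beta,1)}$.

First, we bound $u$ on the deferral region. Because $v=0$ on $\omega$, extending $u$ by zero to $r<0$ gives a bounded solution of $\partial_ru=\mathcal Lu$ on $\mathbb R\times\omega$. Its derivatives are therefore bounded on compact subsets by constants that do not depend on $\delta$ or $h$.

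Choose a ball $\omega_0$ with closure in $\omega$. Choose $\xi\in C_c^\infty\{(-t_0/2,t_0/2)\times\omega\}$ equal to one on $[0,t_0/4]\times\omega_0$, and set
$$q(r,x,t)=a_h(t)\,\xi(r,x)^2\,u(r,x)/f(t-r,x).$$
On its support $t-r\ge t_0/4$, where $f$ is smooth and bounded below. Hence $\|q\|_{C^{d+2}}\le Ch^{-d-3}$. By (2), $\Phi(q,\delta)=\iint\xi^2u^2$, so
$$\|u\|^2_{L^2((0,t_0/4)\times\omega_0)}\le Ch^{-d-3}\Delta_n.$$
For $k\ge8/t_0$, Lemma S1 gives
$$\|\Pi_kv\|\le Ce^{Ck}h^{-(d+3)/2}\Delta_n^{1/2}+Ce^{-k}.\tag{S2}$$

Second, we control the high frequencies. The function $v$ can jump at the boundary of $B$, so we localize. Let $\eta$ be smooth and even, with $1_{[-1/2,1/2]}\le\eta\le1_{[-1,1]}$, and put $\Psi_k=\eta(\sqrt{-\mathcal L}/k)$. Take $\chi\in C_c^\infty(B)$ equal to one near $K$. On $K$,
$$\bar\delta=\Psi_kv+(I-\Psi_k)(\chi\bar\delta)-\Psi_k\{(1-\chi)v\}.$$
We bound the three terms in turn.

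The first has norm at most $\|\Pi_kv\|$.

For the second, smooth $\chi\bar\delta$ at scale $1/k$ with a kernel of order greater than $\beta$. The result $v_k$ satisfies $\|\chi\bar\delta-v_k\|_\infty\le Ck^{-\beta}$ and $\|\mathcal L^iv_k\|_\infty\le Ck^{2i-\beta}$ for an integer $i>\beta/2$. Since $\|(I-\Psi_k)v_k\|\le(k/2)^{-2i}\|\mathcal L^iv_k\|$, the second term has norm at most $Ck^{-\beta}$.

For the third, follow Cheeger, Gromov and Taylor (1982) and write
$$\Psi_k=(2\pi)^{-1}\int\hat\eta(s)\cos(s\sqrt{-\mathcal L}/k)\,ds.$$
The function $(1-\chi)v$ vanishes near $K$. By finite propagation speed, only $|s|\ge ck$ contributes on $K$. As $\hat\eta$ decreases rapidly, this term is $O(k^{-\beta})$ in $L^2(K)$.

Combining these bounds with (S2) and Lemma S2,
$$\mathbb E\|\delta(t_0,\cdot)\|_{L^2(K)}\le C\big\{h^{\min(\beta,1)}+k^{-\beta}+e^{Ck}h^{-(d+3)/2}n^{-\alpha/2}\big\}.$$
Take $h=k^{-\max(\beta,1)}$ and let $k$ be a sufficiently small multiple of $\log n$.

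**Lower bound.** Let $N_k\le Ck^d$ be the rank of $\Pi_k$. For a small $c>0$ and all large $k$, the ball $K$ contains $J\ge\max(2N_k,k^d)$ disjoint balls of radius $c/k$. Let $\chi_1,\ldots,\chi_J$ be copies of a fixed smooth bump rescaled to these balls.

Consider the nonempty polytope
$$\Big\{\epsilon\in[-1,1]^J:\ \Pi_k\sum_l\epsilon_l\chi_l=0\Big\}.$$
At a vertex, at least $J-N_k\ge J/2$ coordinates equal $\pm1$. Choose a vertex and put $\varphi=c'k^{-\beta}\sum_l\epsilon_l\chi_l$. For a small constant $c'$, the function $\delta(t,y)=\varphi(y)$ lies in $\Gamma$. Moreover, $\Pi_k\varphi=0$ and $\|\varphi\|_{L^2(K)}\ge ck^{-\beta}$.

Let $x\notin B$. If $r\le2/k$, the Gaussian bound gives $|P_r\varphi(x)|\le P_r1_K(x)\le Ce^{-ck}$. If $r\ge2/k$, then
$$|P_r\varphi(x)|\le\|P_{2/k}\varphi\|_\infty\le Ck^{d/4}\|P_{1/k}\varphi\|\le Ck^{d/4}e^{-k}.$$
Hence $|Z_\delta|\le CNe^{-ck}$. If $k$ is a sufficiently large multiple of $\log n$, then $\mathbb EZ_\delta^2\le1/n$, and Lemma S3 completes the proof. ∎

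### S1.5 Proof of Theorem 3

**(a)** Choose $\ell<\ell''<\min(\ell',1)$ and $0<r_0<\min\operatorname{supp}a$. After rescaling time, (C3) gives a solution of $\partial_sz=\mathcal Lz$ on $(0,r_0)\times(-\ell'',\ell'')$ with $z(0,\cdot)=0$ and $z(r_0,\cdot)=w$. We may take its real part. Extend it by zero for $s<0$, and continue it past $r_0$ with zero boundary data. It is then smooth on $\mathbb R\times(-\ell'',\ell'')$.

Let $\chi\in C_c^\infty(-\ell'',\ell'')$ equal one near $[-\ell,\ell]$, and define
$$F(r,x)=\{(\partial_s-\mathcal L)(\chi z)\}(r_0-r,x).$$
This function is smooth, is supported in $\omega$ in the variable $x$, and vanishes for $r\ge r_0$. Duhamel's formula gives $\chi w=\int_0^{r_0}P_rF(r,\cdot)\,dr$.

Put $q(r,x,t)=a(t)F(r,x)/f(t-r,x)$. It is smooth because $t-r$ is bounded away from zero on its support. By the symmetry of $P_r$,
$$\Phi(q,\delta)=\int a(t)\int_B\chi(y)w(y)\delta(t,y)\,dy\,dt=\theta(\delta).$$
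Thus $|\theta(\hat\gamma-\gamma)|\le\|q\|_{C^3}\Delta_n$. Since $\beta>1$, Lemma S2 applies with $\alpha=1/2$.

**(b)** For a nonzero $\varphi\in C_c^\infty(B)$, let $\|\varphi\|_{\rm obs}=\|P_\cdot\varphi\|_{L^2((0,\tau)\times B^c)}$. This is positive by Lemma S1.

On $\{D_j=1,S_{j+1}<\tau\}$, the pair $(S_{j+1}-S_j,X_j)$ has a subdensity bounded by $C\rho_+^{j+1}\tau^j/j!$. To see this, bound each visit density by $\rho_+$ and the density of $\nu$ by a constant. Then integrate out the earlier markers, using the symmetry of $p$, and the ordered times $S_1<\cdots<S_j$.

Minkowski's inequality in (S1) now gives, for $\delta(t,y)=\epsilon\,a(t)\varphi(y)$,
$$(\mathbb EZ_\delta^2)^{1/2}\le C_1\epsilon\|\varphi\|_{\rm obs},$$
with $C_1$ independent of $\varphi$. Take $\epsilon=(C_1n^{1/2}\|\varphi\|_{\rm obs})^{-1}$. For each fixed $\varphi$, we have $\delta\in\Gamma$ for all large $n$. Apply Lemma S3 along a subsequence on which the minimax risk is $O(n^{-1/2})$. This gives
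$$\Big|\int_Bw\varphi\Big|\le C_2\|\varphi\|_{\rm obs}\qquad\text{for all }\varphi\in C_c^\infty(B).$$

By the Hahn–Banach and Riesz theorems, there is $F\in L^2\{(0,\tau)\times B^c\}$ such that, for almost every $y\in B$,
$$w(y)=\int_0^\tau\!\int_{B^c}F(r,x)\,p(r,x,y)\,dx\,dr.\tag{S3}$$
Here
$$p(r,x,z)=\sum_{\tilde x}(2\pi\sigma^2r)^{-1/2}\exp\{-(\tilde x-z)^2/(2\sigma^2r)\},$$
where the sum runs over the representatives $\tilde x\in\mathbb R$ of $x$. All of them satisfy $|\tilde x|\ge\ell$. If $|\mathrm{Re}\,z|+|\mathrm{Im}\,z|\le\ell-\varepsilon$, then
$$\mathrm{Re}\{(\tilde x-z)^2\}=(\tilde x-\mathrm{Re}\,z)^2-(\mathrm{Im}\,z)^2\ge(|\tilde x|-\ell+\varepsilon)^2.$$
Thus $p(r,x,\cdot)$ is holomorphic on $\Diamond(\ell)$ and bounded on its compact subsets, uniformly in $r\le\tau$ and $x\notin B$. The right side of (S3) is therefore holomorphic on $\Diamond(\ell)$. ∎

### S1.6 Proof of Theorem 4

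Write $e_n$ for any quantity that is $O_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

**The estimator.** Fix $t_1<t_2<t_3<\tau$, $0<r_1<r_2<\tau-t_3$, and a ball $\omega_0$ with closure in $\omega$. Let $\xi(s,x)$ be a smooth cutoff equal to one near $[t_2,t_3]\times\overline{\omega_0}$. Let $\xi'(r)$ be a smooth cutoff equal to one near $[r_1,r_2]$. Choose their compact supports so that $x\in\omega$, $s>0$, $r>0$ and $s+r<\tau$ there.

Each triple $(\mathcal L,\nu,\mu)$ defines three functions,
$$F_1=\xi f,\qquad F_2(s,x,r,y)=(\xi f)(s,x)\,\xi'(r)\,p(r,x,y),\qquad F_3=\xi fm.$$
Put $U=D_1\xi(S_1,X_1)/g_0(S_1)$, and let $[\,\cdot\,]$ denote a unit point mass. By Assumptions 1–4, the random measures
$$\hat F_1=\mathbb P_n\big\{U\,[S_1,X_1]\big\},\qquad\hat F_3=\mathbb P_n\big\{UR_1Y\,[S_1,X_1]\big\},$$
$$\hat F_2=\mathbb P_n\left\{U\,\frac{1\{S_2<\tau\}\,\xi'(S_2-S_1)}{g_1(S_2)}\,[S_1,X_1,S_2-S_1,X_2]\right\}$$
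have expectations with densities $F_1$, $F_3$ and $F_2$, respectively.

Their domains have dimension at most $2d+2$, so point masses are bounded in the Sobolev space $H^{-d-2}$. This is a Hilbert space, and hence $\mathbb E\|\hat F_i-F_i\|^2_{H^{-d-2}}\le C/n$.

Choose $(\hat{\mathcal L},\hat\nu,\hat\mu)$ to minimize, to within $1/n$, the sum of the $H^{-d-2}$ distances between its three functions and the $\hat F_i$. The minimum is over generators in $\mathcal A$, probability measures, and functions bounded by one. Let $\hat p$ be the fitted transition density, and set $\hat m(t,\cdot)=e^{(\tau-t)\hat{\mathcal L}}\hat\mu$.

The fitted and true functions differ by $O_p(n^{-1/2})$ in $H^{-d-2}$. Both are bounded in every Sobolev norm, because $s$, $r$ and $\tau-s$ are bounded away from zero on the supports. By interpolation, they differ by $e_n$ in $C^2$. Since $f$ is bounded below, taking ratios gives
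$$\|\hat p-p\|_{C^2([r_1,r_2]\times\overline{\omega_0}\times\mathbb T)}=e_n,\qquad\sup_{[t_2,t_3]\times\omega_0}|\hat m-m|=e_n.\tag{S4}$$

**Recovering the generator.** Write the Lebesgue adjoints as $\mathcal L^*=\sum_{|i|\le2}c_i(y)\partial_y^i$ and $\hat{\mathcal L}^*=\sum_{|i|\le2}\hat c_i(y)\partial_y^i$, where $i$ is a multi-index. The two forward equations and (S4) give
$$\sum_{|i|\le2}(c_i-\hat c_i)(y)\,\partial_y^ip(r,x,y)=(\partial_r-\hat{\mathcal L}^*)(p-\hat p)=e_n,\tag{S5}$$
uniformly on $[r_1,r_2]\times\omega_0\times\mathbb T$.

Let $G(y)$ be the Gram matrix of the functions $\partial_y^ip(\cdot,\cdot,y)$, $|i|\le2$, in $L^2([r_1,r_2]\times\omega_0)$. We claim that it is positive definite. Suppose $z^{\mathrm T}G(y)z=0$, and let
$$v(x)=\sum_iz_i\,\partial_y^ip(r_1,x,y).$$
Then $P_rv=0$ on $\omega_0$ for $0<r<r_2-r_1$, so $v=0$ by Lemma S1. Reversibility means $\kappa(x)p(r,x,y)=\kappa(y)p(r,y,x)$, and so, for every $l$,
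$$0=\int v\phi_l\kappa\,dx=e^{-r_1\lambda_l^2}\sum_iz_i\,\partial^i(\kappa\phi_l)(y).$$
The eigenfunctions span a dense subspace of $C^\infty(\mathbb T)$. Thus $\sum_iz_i\partial^i\varphi(y)=0$ for every smooth $\varphi$, which forces $z=0$.

By continuity and compactness, the smallest eigenvalue of $G(y)$ is bounded below. Hence (S5) gives $\|c_i-\hat c_i\|_\infty=e_n$. Interpolating with the derivative bounds of $\mathcal A$ gives $\|c_i-\hat c_i\|_{C^2}=e_n$. Taking adjoints, the coefficients of $\hat{\mathcal L}-\mathcal L$ are uniformly $e_n$.

**Recovering the untreated mean.** For $t\le t_3$, define $\tilde m(t,\cdot)=P_{t_3-t}\hat m(t_3,\cdot)$. The difference $\hat m-\tilde m$ vanishes at $t_3$ and satisfies
$$(\partial_t+\mathcal L)(\hat m-\tilde m)=(\mathcal L-\hat{\mathcal L})\hat m.$$
The $C^2$ norm of $\hat m(t,\cdot)$ is bounded for $t\le t_3$. Duhamel's formula therefore gives $\sup_{t\le t_3}\|\hat m(t,\cdot)-\tilde m(t,\cdot)\|_\infty=e_n$.

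Finally, $(m-\tilde m)(t,\cdot)=P_{t_3-t}\{(m-\tilde m)(t_3,\cdot)\}$. By (S4) and the last bound, this function is $e_n$ on $[t_2,t_3]\times\omega_0$. Then (C2) gives $\|(m-\tilde m)(t_2,\cdot)\|=e_n$. For $t\le t_1$, the operators $P_{t_2-t}$ are uniformly bounded from $L^2$ to $L^\infty$, which proves the stated rate. The outcome law entered the constants only through $|\mu|\le1$ and $\mathbb EY^2$. ∎

### S1.7 Proof of Corollary 2

By Assumptions 1 and 4, among the treated,
$$\mathbb E\{Y-m(T,X_T)\mid T,X_T\}=\gamma(T,X_T).$$
Near $(t_0,y_0)$, the subdensity of $(T,X_T)$ is bounded below, through initiation at the first follow-up visit. It is bounded above because $\mathbb EN<\infty$ and, by the Gaussian bound, $p(r,x,y)$ is bounded for $x\notin B$ and $y$ near $y_0$.

If $m$ is known, this is a regression problem with $d+1$ covariates. Local polynomial regression attains the rate $n^{-\beta/(2\beta+d+1)}$ (Stone, 1980). The absolute sum of its weights is $O_p(1)$. By Theorem 4, replacing $m$ with $\hat m$ changes the estimate by $O_p(n^{-1/2+\varepsilon})$, which is of smaller order.

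For optimality, take $\mu=0$ and $Y=Y^{(\infty)}+\gamma(T,X_T)1\{T<\infty\}$, where $Y^{(\infty)}$ is standard normal and independent of the record. This submodel is a Gaussian regression problem with bounded design density near $(t_0,y_0)$, so the lower bound of Stone (1980) applies. ∎
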